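\documentclass[11pt]{article}
\usepackage{amssymb,amsthm,amsmath,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\d{\mathrm{d}}
\def\im{\mathrm{i}}
\def\one{\mathbf{1}}
\def\ddt{\frac{\d}{\d t}}
\def\eps{\varepsilon}
\def\wxi{\widetilde\xi}
\def\upsi{{\underline\psi}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Sharp thresholds for the consensus model with delay, anticipation\\ and time-dependent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ agents in the first-order consensus model with delay $\tau$ and anticipation level $\lambda$, with communication weights that are measurable functions of time. For transmission-type delay and row-stochastic weights with Dobrushin coefficient at most $\gamma<1$, we prove that the group diameter decays exponentially whenever $\lambda\tau$ lies below an explicit threshold $\Lambda_N(\gamma)>\frac{1+\gamma}{2\gamma}>1$. This improves a theorem of Haskovec, which requires constant weights, $\lambda\tau\le1$ and an a priori hypothesis on the solution. If agents may give weight to their own past, the threshold is exact for this class of weights for every $N\ge8$. If they may not, $\lambda\tau\le\frac{1+\gamma}{2\gamma}$ is the best condition independent of $N$. For reaction-type delay and symmetric, uniformly positive weights with row sums at most one, we also find the best condition independent of $N\geq 3$. For $\lambda\le1/3$ it reads $(1-\lambda)\tau\le1/2$, so that moderate anticipation enlarges the admissible delay.
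\end{abstract}

\textbf{2020 Mathematics Subject Classification}: 34K40, 34K20, 93D50, 92D50.

\section{Introduction}\label{sec:Intro}

This paper is concerned with a group of $N\ge2$ agents whose opinions $x_i(t)\in\R^d$, $i\in[N]:=\{1,\dots,N\}$, evolve by averaging outdated information. The information is $\tau>0$ time units old, and the agents compensate by linear extrapolation with strength $\lambda\ge0$. Throughout we write
\[
   a:=\lambda\tau,\qquad \xi_j(t):=x_j(t)+a\,\dot x_j(t),
\]
and a tilde denotes evaluation at $t-\tau$. Thus $\wxi_j$ is the forecast of the present opinion of agent $j$. Given nonnegative communication weights $\Psi(t)=(\psi_{ij}(t))_{i,j\in[N]}$, we study the two neutral systems proposed by Haskovec \cite{H}.

\begin{itemize}
\item \textbf{Transmission-type delay.} Each agent compares the forecasts with its own current opinion,
\begin{equation}\label{eq:prop}
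   \dot x_i=\sum_{j=1}^N\psi_{ij}(t)\bigl(\wxi_j-x_i\bigr),\qquad i\in[N].
\end{equation}
The model of \cite{H} is the case $\psi_{ii}\equiv0$. We allow diagonal weights, but do not require them.
\item \textbf{Reaction-type delay.} Each agent knows its own opinion only through the forecast,
\begin{equation}\label{eq:react}
   \dot x_i=\sum_{j=1}^N\psi_{ij}(t)\bigl(\wxi_j-\wxi_i\bigr),\qquad i\in[N].
\end{equation}
\end{itemize}
As in \cite{H}, \emph{asymptotic consensus} means that the diameter $d_x(t):=\max_{i,j}|x_i(t)-x_j(t)|$ tends to zero.

Theorem 1 of \cite{H} gives consensus for \eqref{eq:prop} when $N\ge3$ and $\lambda\tau\le1$, for a constant row-stochastic matrix with zero diagonal and positive off-diagonal entries. It also assumes that a single pair of agents realizes the diameter for all large times, which is a hypothesis on the unknown solution, and it gives no rate. Theorem 2 of \cite{H} gives consensus for \eqref{eq:react} when $(1+\lambda)\tau<1/2$, for a constant, symmetric, irreducible matrix normalized to be bi-stochastic. Both proofs absorb the delayed derivative into a total time derivative. This step needs constant weights, so it excludes the nonlinear Hegselmann--Krause model \cite{HK}.

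Without anticipation, much more is known. Consensus holds for every transmission delay and positive influence function \cite{H-SIADS,H-BLMS,CP}. Recent works treat fading communication on digraphs \cite{CCP} and the combination of the two types of delay \cite{CHP}. Anticipation without delay was studied in \cite{ST}. For fixed graphs, exact consensus conditions are available when the forecast is a finite difference of past states \cite{AI,Guven}, which leads to retarded equations. Delay margins of proportional-derivative protocols are studied in \cite{Ma1,Ma2}. Other consensus systems of neutral type appear in \cite{SB}, with sufficient conditions from fixed point theory, and in \cite{Crane}, with local stability and bifurcation results. We know of no earlier result that determines how much anticipation \eqref{eq:prop} or \eqref{eq:react} tolerates when the weights vary in time.

Our main result addresses this question for \eqref{eq:prop} with row-stochastic weights. In the variable $y:=x+\dot x$, the system becomes
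\begin{equation}\label{eq:y}
   y=\Psi(t)\,\wxi,\qquad \dot x=y-x,\qquad \xi=a\,y+(1-a)\,x .
\end{equation}
Such differential-difference forms are common in the theory of positive systems, see, e.g., \cite{SZ}. For $a\le1$, the last relation in \eqref{eq:y} is a convex combination and the analysis is short. For $a>1$, convexity is lost. The weights contract the diameter, but they need not contract the Euclidean distance to consensus, so we need an energy inequality for the diameter itself. Lemma \ref{lem:key} provides one, with the best constant for every $N\ge8$. It is the main new ingredient of the paper. For \eqref{eq:react} we use the frequency-domain argument behind the circle criterion \cite{Zames}; methods of this kind were applied to delayed switching networks in \cite{Prosk}. We then construct symmetric weights which show that the resulting condition cannot be improved uniformly in $N$.

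Section \ref{sec:main} contains the assumptions and the statements. In Section \ref{sec:two} we examine a population split into two groups. Sections \ref{sec:prop} and \ref{sec:sharp} prove the sufficiency and the optimality of our condition for transmission delay. Section \ref{sec:react} treats reaction delay.

\section{Assumptions and main results}\label{sec:main}

The weights are always measurable, nonnegative and bounded. Initial data are Lipschitz functions on $[-\tau,0]$, which includes the $C^1$ data of \cite{H}. A solution is a locally Lipschitz function on $[-\tau,\infty)$ that satisfies the equation for almost all $t>0$. It exists and is unique by the method of steps. Relations that involve derivatives are understood almost everywhere. We write $\one:=(1,\dots,1)\in\R^N$.

\subsection{Transmission-type delay}

We assume that, for some $\gamma\in(0,1)$ and all $t\ge0$,
\begin{equation}\label{ass:D}
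   \sum_{k=1}^N\psi_{ik}(t)=1,\qquad \frac12\sum_{k=1}^N|\psi_{ik}(t)-\psi_{jk}(t)|\le\gamma\qquad\text{for all } i,j\in[N].
\end{equation}
The second condition bounds the ergodicity coefficient of Dobrushin \cite{Dob}. Its left-hand side equals $1-\sum_k\min\{\psi_{ik},\psi_{jk}\}$. Hence, for $N\ge3$, \eqref{ass:D} follows from
\begin{equation}\label{ass:H}
   \psi_{ii}(t)=0,\qquad \sum_{k\ne i}\psi_{ik}(t)=1,\qquad \psi_{ij}(t)\ge\frac{1-\gamma}{N-2}\qquad\text{for all } i\ne j.
\end{equation}
Every matrix admitted in \cite[Theorem 1]{H} satisfies \eqref{ass:H} with $\gamma=1-(N-2)\min_{i\ne j}\psi_{ij}$. We define
\begin{equation}\label{def:Lambda}
   \kappa_N:=\max\left\{\frac12,\;1-\frac{N}{\lfloor N^2/4\rfloor}\right\},\qquad
   \Lambda_N(\gamma):=1+\frac{1-\gamma}{\gamma\,(1+\kappa_N)} .
\end{equation}
For even $N\ge8$ we have $\kappa_N=1-4/N$. Moreover,
\[
   \Lambda_N(\gamma)>\frac{1+\gamma}{2\gamma}>1,\qquad \lim_{N\to\infty}\Lambda_N(\gamma)=\frac{1+\gamma}{2\gamma}.
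\]

\begin{theorem}\label{thm:prop}
Let $N\ge2$, let the weights satisfy \eqref{ass:D}, and let
\begin{equation}\label{cond:prop}
   \lambda\tau<\Lambda_N(\gamma).
\end{equation}
Put $\Gamma:=\max\{1,\,a+(a-1)\kappa_N\}$ and $\nu:=(1-\gamma\Gamma)/(2+\tau)$. Then $\nu>0$, and every solution of \eqref{eq:prop} satisfies
\[
   d_x(t)^2\le\left(1+\nu^{-1}\right)M^2e^{-\nu t}\qquad\text{for all } t\ge0,
\]
where $M$ is the essential supremum over $[-\tau,0]$ of $\max_{i,j}\max\{|x_i-x_j|,|\xi_i-\xi_j|\}$.
\end{theorem}

Compared with \cite[Theorem 1]{H}, there is no hypothesis on the solution, the weights may vary in time, the range of $\lambda\tau$ is strictly larger, and the decay is exponential. If $\lambda\tau<\frac{1+\gamma}{2\gamma}$, the rate is bounded below independently of $N$. The next theorem shows that \eqref{cond:prop} is optimal.

\begin{theorem}\label{thm:sharp}
Let $\gamma\in(0,1)$, $\tau>0$ and $d\ge1$.
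\begin{enumerate}
\item[(i)] Let $N\ge8$ and $\lambda\tau\ge\Lambda_N(\gamma)$. Then there are weights satisfying \eqref{ass:D} and a time-independent initial datum such that the solution of \eqref{eq:prop} has $d_x(t)\ge1/2$ for all $t\ge0$.
\item[(ii)] Let $N\ge16$ be even, $N\gamma>2$ and $\lambda\tau\ge\Lambda_{N/2}\bigl(\frac{N\gamma-2}{N-2}\bigr)$. Then the same holds with weights satisfying \eqref{ass:H}.
\end{enumerate}
Consequently, \eqref{eq:prop} reaches consensus for all $N\ge3$, all weights satisfying \eqref{ass:H} and all initial data if and only if
\[
   \lambda\tau\le\frac{1+\gamma}{2\gamma}.
\]
\end{theorem}

Thus $\Lambda_N(\gamma)$ is the exact threshold for the class \eqref{ass:D} when $N\ge8$. For the class \eqref{ass:H}, with $\gamma$ fixed and $N$ large and even, the threshold exceeds $\frac{1+\gamma}{2\gamma}$ by a quantity of order exactly $1/N$. We do not determine its precise value for finite $N$, and we do not claim optimality for $N\le7$.

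These statements concern the diameter only. The common opinion need not converge: already for $\lambda\tau=1$, any smooth $\tau$-periodic trajectory shared by all agents solves \eqref{eq:prop}.

Since no regularity of the weights is needed, Theorem \ref{thm:prop} applies to the nonlinear Hegselmann--Krause model with normalized weights,
\begin{equation}\label{eq:HK}
   \psi_{ii}:=0,\qquad \psi_{ij}(t):=\frac{\psi(|x_j(t)-x_i(t)|)}{\sum_{k\ne i}\psi(|x_k(t)-x_i(t)|)}\quad\text{for } j\ne i .
\end{equation}

\begin{corollary}\label{cor:HK}
Let $\psi:[0,\infty)\to(0,\infty)$ be locally Lipschitz.
\begin{enumerate}
\item[(i)] If $N\ge3$ and $\lambda\tau\le1$, then $d_x$ decays exponentially along every solution of \eqref{eq:prop}, \eqref{eq:HK}. This remains true if the distances $|x_j(t)-x_i(t)|$ are replaced by $|x_j(t-\tau)-x_i(t)|$ throughout \eqref{eq:HK}.
\item[(ii)] If $N\ge4$, $d\ge2$, $\inf\psi=0$ and $\lambda\tau>1$, then \eqref{eq:prop}, \eqref{eq:HK} has a solution with constant positive diameter.
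\end{enumerate}
\end{corollary}

For comparison we record the threshold for a single constant matrix. It is accessible by standard spectral theory, and we claim no novelty for it.

\begin{proposition}\label{prop:const}
Let $\Psi$ be constant and satisfy \eqref{ass:D}, and let $\rho\le\gamma$ be its spectral radius on $\R^N/\R\one$. If $\lambda\tau\rho<1$, then $d_x$ decays exponentially along all solutions of \eqref{eq:prop}. If $\lambda\tau\rho>1$, then $d_x$ is unbounded along some solution.
\end{proposition}

In particular, for $N\ge8$ and $\Lambda_N(\gamma)\le\lambda\tau<1/\gamma$, every constant matrix satisfying \eqref{ass:D} yields consensus, while switching among such matrices can prevent it.

\subsection{Reaction-type delay}

Here we assume that, for some $\upsi\ge0$ and all $t\ge0$,
\begin{equation}\label{ass:S}
   \psi_{ij}(t)=\psi_{ji}(t)\ge\upsi\quad\text{for } i\ne j,\qquad \sum_{j\ne i}\psi_{ij}(t)\le1\quad\text{for } i\in[N].
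\end{equation}
The value $\upsi=0$ is allowed. By symmetry, the mean $X:=\frac1N\sum_ix_i$ is constant for $t\ge0$. Let
\[
   H(\lambda):=\sup_{\theta>0}\left(\frac{\sin\theta}{\theta}-\lambda\cos\theta\right).
\]

\begin{theorem}\label{thm:react}
\begin{enumerate}
\item[(i)] Let \eqref{ass:S} hold and let
\begin{equation}\label{cond:react}
   \bigl(2-(N-2)\upsi\bigr)\,\tau H(\lambda)<1 .
\end{equation}
Then every $x_i(t)$ converges along every solution of \eqref{eq:react}. Agents $i$ and $j$ have the same limit whenever $\int_0^\infty\psi_{ij}\,\d t=\infty$. If these pairs form a connected graph on $[N]$, all limits equal $X(0)$.
\item[(ii)] Let $\tau H(\lambda)>1/2$. Then, for every sufficiently large $N$, there are continuous periodic weights satisfying \eqref{ass:S} with some $\upsi>0$, and a smooth periodic solution of \eqref{eq:react} with $\inf_t d_x(t)>0$.
\end{enumerate}
Consequently, \eqref{eq:react} reaches consensus for all $N\ge3$, all weights satisfying \eqref{ass:S} with some $\upsi>0$ and all initial data if and only if $\tau H(\lambda)\le1/2$.
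\end{theorem}

We show in Section \ref{sec:react} that
\begin{equation}\label{eq:Hval}
   H(\lambda)=1-\lambda\quad\text{for }\lambda\le\tfrac13,\qquad 0<H(\lambda)\le\lambda+\tfrac13\quad\text{for }\lambda\ge\tfrac13 .
\end{equation}
So, even with $\upsi=0$, condition \eqref{cond:react} is strictly weaker than the condition $(1+\lambda)\tau<1/2$ of \cite{H} for every $\lambda>0$. The critical delay grows from $1/2$ at $\lambda=0$ to $3/4$ at $\lambda=1/3$. This is a counterpart, for time-dependent weights, of the stabilization by anticipation observed numerically in \cite{H} for two agents.

\section{The simplified case -- two groups of agents}\label{sec:two}

Consider \eqref{eq:prop}, \eqref{ass:D} for two groups of sizes $n_1$ and $n_2$, each with a common initial datum. Suppose that each agent of the first group gives total weight $b_1(t)$ to the second, and each agent of the second gives total weight $b_2(t)$ to the first. By uniqueness, each group stays together. The difference $z$ of the two opinions solves
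\begin{equation}\label{eq:z}
   \dot z(t)+z(t)=\mu(t)\bigl(z(t-\tau)+a\dot z(t-\tau)\bigr),\qquad \mu:=1-b_1-b_2\in[-\gamma,\gamma].
\end{equation}
Expanding the squares gives, in any Euclidean norm,
\begin{equation}\label{eq:Hilb}
   |z+a\dot z|^2+a(a-1)\ddt|z|^2=a^2|z+\dot z|^2-(a^2-1)|z|^2 .
\end{equation}
For $a\ge1$, extrapolation therefore amplifies the mean square of the signal by at most $a^2$, while communication multiplies it by at most $\gamma^2$. Lemma \ref{lem:decay} below turns this into exponential decay of $z$ for $a\gamma<1$. For a general configuration the diameter is not a Euclidean norm, and our task will be to find a substitute for \eqref{eq:Hilb}.

Equation \eqref{eq:z} also describes the loss of consensus in the nonlinear model.

\begin{proof}[Proof of Corollary \ref{cor:HK}(ii)]
Take $n_1,n_2\ge2$. For groups at distance $r$, the weights \eqref{eq:HK} give
\[
   \mu=\mu(r)=1-\frac{n_2\psi(r)}{(n_1-1)\psi(0)+n_2\psi(r)}-\frac{n_1\psi(r)}{(n_2-1)\psi(0)+n_1\psi(r)} .
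\]
This function is continuous, with $\mu(0)=-1/(N-1)$ and $\sup\mu=1$. Choose $\omega>0$ such that $\omega\tau+\arctan\omega-\arctan(a\omega)=2\pi$. Since $a>1$, the number $e^{\im\omega\tau}(1+\im\omega)/(1+\im a\omega)$ lies in $(0,1)$. It therefore equals $\mu(r)$ for some $r>0$.

Freeze the weights at their values for this $r$, and identify a plane in $\R^d$ with $\C$. Solve the resulting linear system with initial datum $re^{\im\omega t}$ for the first group and $0$ for the second. The function $z=re^{\im\omega t}$ solves \eqref{eq:z}, so the groups remain at distance $r$. Hence the frozen weights agree with \eqref{eq:HK} at all times.
\end{proof}

\section{Asymptotic consensus with transmission delay -- proof of Theorem \ref{thm:prop}}\label{sec:prop}

We first reduce the problem to a dissipation inequality in the sense of \cite{Willems}.

\begin{lemma}\label{lem:decay}
Let $\|\cdot\|$ be a seminorm on $\R^n$ and let $x:[-\tau,\infty)\to\R^n$ be locally Lipschitz. Put $y:=x+\dot x$ and $\xi:=x+a\dot x$. Let $\gamma>0$ and $\Gamma\ge1$ satisfy $\gamma\Gamma<1$, and let $\|y\|\le\gamma\|\wxi\|$ for $t>0$. If $a>1$, assume in addition that there is a locally Lipschitz $W:\R^n\to\R$ with
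\begin{equation}\label{eq:W}
   0\le W(u)\le2\Gamma^2\|u\|^2\quad\text{for all } u,\qquad \|\xi\|^2+\ddt W(x)\le\Gamma^2\|y\|^2\quad\text{for } t>0 .
\end{equation}
Then $\|x(t)\|^2\le(1+\nu^{-1})M^2e^{-\nu t}$ for $t\ge0$, where $\nu:=(1-\gamma\Gamma)/(2+\tau)$ and $M$ is any essential upper bound for $\|x\|$ and $\|\xi\|$ on $[-\tau,0]$.
\end{lemma}

\begin{proof}
From $\ddt(e^tx)=e^ty$ we get $\ddt\|x\|\le\|y\|-\|x\|$, and hence
\begin{equation}\label{eq:basic}
   \ddt\|x\|^2\le\|y\|^2-\|x\|^2 .
\end{equation}
If $a\le1$, convexity gives $\|\xi\|^2\le a\|y\|^2+(1-a)\|x\|^2$. By \eqref{eq:basic}, \eqref{eq:W} then holds with $W(u):=(1-a)\|u\|^2$. So \eqref{eq:W} is available in both cases.

Put $q:=\gamma\Gamma$ and $\eps:=\Gamma^2(1-q)/q$, and define the Lyapunov functional
\[
   \mathcal L(t):=W(x(t))+\eps\|x(t)\|^2+\mathcal I(t),\qquad \mathcal I(t):=\int_{t-\tau}^te^{-\nu(t-s)}\|\xi(s)\|^2\,\d s .
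\]
It is locally Lipschitz, and \eqref{eq:W}, \eqref{eq:basic} give
\[
   \ddt\mathcal L\le\left[(\Gamma^2+\eps)\gamma^2-e^{-\nu\tau}\right]\|\wxi\|^2-\eps\|x\|^2-\nu\mathcal I .
\]
The bracket is nonpositive, because $(\Gamma^2+\eps)\gamma^2=q\le e^{-(1-q)}\le e^{-\nu\tau}$. Moreover, $\nu(2\Gamma^2+\eps)=\nu\eps\frac{1+q}{1-q}\le\eps$. Thus $\ddt\mathcal L\le-\nu\mathcal L$, and
\[
   \eps\|x(t)\|^2\le\mathcal L(0)e^{-\nu t}\le(\eps+2\Gamma^2+\tau)M^2e^{-\nu t}.
\]
The claim follows since $(2\Gamma^2+\tau)/\eps\le(2+\tau)/(1-q)=\nu^{-1}$.
\end{proof}

We now construct $W$ for the seminorm $\osc(u):=\max_ku_k-\min_ku_k$ on $\R^N$. Write
\[
   \kappa:=\kappa_N\in[\tfrac12,1),\qquad h:=1-\kappa,\qquad R:=2\kappa-1\ge0,
\]
so that $h+R=\kappa$. Let $r^\pm$ denote the positive and negative parts of $r\in\R$, and define
\begin{equation}\label{def:V}
   V(u):=\max_{w\in\R^N,\ w\cdot\one=0}\left\{2\,w\cdot u-|w|^2-R\Bigl(\sum_{k=1}^Nw_k^+\Bigr)^2\right\}.
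\end{equation}
The maximized function is strongly concave, so the maximizer $w=w(u)$ is unique. Being a Legendre transform of a strongly convex function, $V$ is of class $C^1$, with $\nabla V(u)=2w$. We put $\sigma:=\sum_kw_k^+=\sum_kw_k^-$. The optimality condition for \eqref{def:V} states that, for some $C\in\R$,
\begin{equation}\label{eq:opt}
   u_k=w_k+R\sigma\eta_k+C,\qquad \eta_k\in[0,1],\quad \eta_k=1\text{ if } w_k>0,\quad \eta_k=0\text{ if } w_k<0 .
\end{equation}
Multiplying by $w_k$ and summing, we obtain
\begin{equation}\label{eq:V}
   V(u)=w\cdot u=|w|^2+R\sigma^2 .
\end{equation}

\begin{lemma}\label{lem:V}
Fix $u\in\R^N$. For $i\ne j$ put $s:=\sigma-w_j^--w_i^+$ and $f:=w_j-w_i-hs$. Then
\begin{equation}\label{eq:pair}
   u_j-u_i\le\kappa s+f,\qquad V(u)\ge\kappa s^2+\frac{f^2}{1+\kappa}.
\end{equation}
Moreover,
\begin{equation}\label{eq:equiv}
   \osc(u)^2+\sigma^2\le2(1+\kappa)V(u),\qquad V(u)\le2\osc(u)^2 .
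\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:opt}, $\sigma(1-\eta_j)\ge w_j^-$ and $\sigma\eta_i\ge w_i^+$. Hence $\sigma(\eta_j-\eta_i)\le s$, and
\[
   u_j-u_i\le w_j-w_i+Rs=\kappa s+f .
\]

Let $P:=\{j\}\cup\{k\ne i:w_k>0\}$. Define $\phi:=\one_P-\frac{|P|}N\one$ and $\chi:=\one_{\{j\}}-\one_{\{i\}}$, where $\one_P$ is the indicator vector of $P$. Then
\[
   w\cdot\phi=s,\qquad w\cdot\chi=hs+f,\qquad \phi\cdot\chi=1,\qquad |\chi|^2=2,\qquad |\phi|^2=\frac{|P|(N-|P|)}N\le\frac1h,
\]
where the last inequality follows from \eqref{def:Lambda}. For real $\alpha,\beta$, the inequality $|w-\alpha\phi-\beta\chi|^2\ge0$ therefore gives
\[
   |w|^2\ge2\alpha s+2\beta(hs+f)-\frac{\alpha^2}h-2\alpha\beta-2\beta^2 .
\]
With $\alpha:=h(s-\beta)$ the right-hand side is $hs^2+2\beta f-(1+\kappa)\beta^2$. The choice $\beta:=f/(1+\kappa)$ yields $|w|^2\ge hs^2+f^2/(1+\kappa)$. Since $|s|\le\sigma$ and $R\ge0$, \eqref{eq:V} gives the second part of \eqref{eq:pair}.

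If $w=0$, then $u$ is a multiple of $\one$ and \eqref{eq:equiv} is trivial. Otherwise let $w_j>0$ be the largest entry of $w$ and $w_i<0$ the smallest. Then $s=\sigma$, and $\osc(u)=u_j-u_i$ by \eqref{eq:opt}. Using \eqref{eq:pair} and $1\le2\kappa$,
\[
   \osc(u)^2+\sigma^2\le2\kappa^2\sigma^2+2f^2+2\kappa\sigma^2\le2(1+\kappa)V(u).
\]
Finally, \eqref{eq:pair} gives $\sigma^2\le2V(u)$, so that $V(u)=w\cdot u\le\sigma\osc(u)\le\sqrt{2V(u)}\,\osc(u)$.
\end{proof}

The following inequality is the substitute for \eqref{eq:Hilb}.

\begin{lemma}\label{lem:key}
Let $c\in[0,1]$ and $G:=1+c\kappa$. Then, for all $u,y\in\R^N$,
\[
   \osc(y-cu)^2+Gc\,\nabla V(u)\cdot(y-u)\le G^2\osc(y)^2 .
\]
\end{lemma}

\begin{proof}
Fix $u$. By \eqref{eq:V}, the left-hand side equals
\[
   F(y):=\osc(y-cu)^2+2Gc\,\bigl(w\cdot y-V(u)\bigr).
\]
This is unchanged when a multiple of $\one$ is added to $y$. It thus suffices to prove $F\le G^2m^2$ on the cube $[0,m]^N$, for every $m\ge0$. As $F$ is convex, we may assume $y\in\{0,m\}^N$. Choose $i\ne j$ with
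\[
   \osc(y-cu)=y_i-y_j+c(u_j-u_i),
\]
and note that $G\ge c(1+\kappa)$. There are two cases.

\emph{Case 1: $y_i\le y_j$.} Then $\osc(y-cu)\le c\osc(u)$. Also $2Gc\,w\cdot y\le2Gc\sigma m\le G^2m^2+c^2\sigma^2$. By \eqref{eq:equiv},
\[
   F(y)-G^2m^2\le c^2\left(\osc(u)^2+\sigma^2-2(1+\kappa)V(u)\right)\le0 .
\]

\emph{Case 2: $y_i=m$ and $y_j=0$.} Let $s$ and $f$ be as in Lemma \ref{lem:V}. Then
\[
   w\cdot y\le m\Bigl(w_i+\sum_{k\ne i,j}w_k^+\Bigr)=m(w_i+s-w_j)=m(\kappa s-f).
\]
Put $\delta:=s-m$. By \eqref{eq:pair},
\[
   0\le\osc(y-cu)\le m+c(\kappa s+f)=Gm+c(\kappa\delta+f).
\]
Combining these bounds with the lower bound on $V(u)$ in \eqref{eq:pair}, we obtain
\begin{align*}
   F(y)-G^2m^2&\le c^2(\kappa\delta+f)^2+2Gc\left[m(\kappa\delta+f)+m(\kappa s-f)-\kappa s^2-\frac{f^2}{1+\kappa}\right]\\
   &=c^2(\kappa\delta+f)^2-2Gc\left[\kappa\delta^2+\frac{f^2}{1+\kappa}\right]\\
   &\le c^2\left[(\kappa\delta+f)^2-2\kappa(1+\kappa)\delta^2-2f^2\right]\le0 .\qedhere
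\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:prop}]
Condition \eqref{cond:prop} is equivalent to $\gamma\Gamma<1$, so $\nu>0$. For each unit vector $v\in\R^d$, the projections $(v\cdot x_i)_{i\in[N]}$ solve \eqref{eq:prop}, and $d_x$ is the maximum over $v$ of their oscillation. We may therefore assume $d=1$, so that $d_x=\osc(x)$.

By \eqref{ass:D}, the difference of two rows of $\Psi(t)$ has zero sum, and its positive entries add up to at most $\gamma$. Hence \eqref{eq:y} gives $\osc(y)\le\gamma\osc(\wxi)$. For $a\le1$, Lemma \ref{lem:decay} completes the proof.

For $a>1$ put $c:=1-1/a$. Then $\xi=a(y-cx)$ and $aG=\Gamma$. Apply Lemma \ref{lem:key} with $u=x(t)$, multiply by $a^2$ and use $\dot x=y-x$. This gives
\[
   \osc(\xi)^2+(a-1)\Gamma\,\ddt V(x)\le\Gamma^2\osc(y)^2 .
\]
By \eqref{eq:equiv} and $a-1\le\Gamma$, the function $W:=(a-1)\Gamma V$ satisfies \eqref{eq:W}. Lemma \ref{lem:decay} applies again.
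\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:HK}(i)]
Let $B$ bound all $|x_i|$ and $|\xi_i|$ on $[-\tau,0]$. As $a\le1$, the three relations in \eqref{eq:y} give in turn $|y_i|\le B$, $|x_i|\le B$ and $|\xi_i|\le B$ on $[0,\tau]$. By induction, the solution is global and these bounds hold for all $t>0$. All distances entering the weights then lie in $[0,2B]$. So the off-diagonal weights are bounded below by a positive constant, and \eqref{ass:H} holds with some $\gamma\in(0,1)$. Theorem \ref{thm:prop} applies because $\Lambda_N(\gamma)>1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:const}]
Again let $d=1$. Suppose $a\rho<1$, put $\Gamma:=\max\{1,a\}$ and choose $\gamma_0\in(\rho,1/\Gamma)$. There is a Euclidean norm $\|\cdot\|$ on $\R^N/\R\one$ in which $\Psi$ has norm at most $\gamma_0$. Apply Lemma \ref{lem:decay} with $\gamma_0$ in place of $\gamma$. For $a>1$, \eqref{eq:Hilb} shows that $W(u):=a(a-1)\|u\|^2$ satisfies \eqref{eq:W}.

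Suppose $a\rho>1$. Take an eigenvalue $\mu$ of $\Psi$ with $|\mu|=\rho<1$ and an eigenvector $v\notin\C\one$. Then $e^{st}v$ solves \eqref{eq:prop} whenever $e^{s\tau}=\mu(1+as)/(1+s)$. The right-hand side tends to $a\mu$ as $|s|\to\infty$. By Rouch\'e's theorem, there are roots $s=(\log(a\mu)+2\pi\im k)/\tau+o(1)$ as $k\to\infty$, and these eventually have $\re s>0$. The real or the imaginary part of $e^{st}v$ then has unbounded diameter.
\end{proof}

\section{Loss of consensus with transmission delay -- proof of Theorem \ref{thm:sharp}}\label{sec:sharp}

It suffices to treat $d=1$. The proof of Theorem \ref{thm:prop} used the weights only through the inequality $\osc(y)\le\gamma\osc(\wxi)$. We first show that nothing is lost in this way.

\begin{lemma}\label{lem:real}
Let $x:[-\tau,\infty)\to\R^N$ be locally Lipschitz, $y:=x+\dot x$ and $\xi:=x+a\dot x$. Assume $0<\osc(y)\le\gamma\osc(\wxi)$ for almost all $t>0$. Then there are weights $\psi_{kl}\ge(1-\gamma)/N$ satisfying \eqref{ass:D}, and a scalar function $z$ vanishing on $[-\tau,0]$, such that $x+z\one$ solves \eqref{eq:prop}.
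\end{lemma}

\begin{proof}
Let $I(t)$ and $J(t)$ be the first indices at which $\wxi(t)$ attains its maximum and its minimum. With the Kronecker symbol $\delta_{kl}$, put
\[
   \theta_k:=\frac{y_k-\min_ly_l}{\osc(\wxi)}\in[0,\gamma],\qquad \psi_{kl}:=\frac{1-\gamma}N+\theta_k\delta_{lI}+(\gamma-\theta_k)\delta_{lJ} .
\]
On the exceptional null set take $\psi_{kl}:=1/N$. These weights are measurable and satisfy \eqref{ass:D}. Moreover, $\Psi\wxi=y+b\one$ with a locally bounded scalar function $b$. It remains to solve
\[
   \dot z(t)+z(t)=z(t-\tau)+a\dot z(t-\tau)+b(t)
\]
by the method of steps, with zero initial datum.
\end{proof}

The trajectory we prescribe has two camps. At each moment, one member of each camp is pulled towards the other camp. The members take turns so quickly that the camps stay apart. The forecasts, however, see the velocities of the two moving agents and overshoot.

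\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(i) Here $a>1$ and $\Gamma:=a+(a-1)\kappa_N\ge1/\gamma$. Split $[N]$ into sets $P$ and $Q$ of sizes $n_1=\lfloor N/2\rfloor$ and $n_2=\lceil N/2\rceil$. Let $j:\R\to P$ and $i:\R\to Q$ be $1$-periodic step functions that take each value for a time $1/n_1$, respectively $1/n_2$, per period. Put
\[
   p(\theta):=\one_P-\one_{\{j(\theta)\}}+\one_{\{i(\theta)\}}\in\{0,1\}^N,\qquad \bar p:=\int_0^1p\,\d\theta,\qquad S(\theta):=\int_0^\theta(p(r)-\bar p)\,\d r .
\]
The function $S$ is $1$-periodic, its entries lie in $[-1,1]$, and $S(1)=0$. Since $N\ge8$,
\[
   \bar p_k-\bar p_l=1-\frac1{n_1}-\frac1{n_2}=\kappa_N\ge\frac12\qquad\text{for } k\in P,\ l\in Q .
\]
With $K:=4/\gamma$, define
\[
   x(t):=(1+K)\bar p\quad\text{for } t\le0,\qquad x(t):=\bar p+e^{-t}\bigl(K\bar p+S(e^t)\bigr)\quad\text{for } t\ge0 .
\]
For $t>0$ we have $y=x+\dot x=p(e^t)$, so $\osc(y)=1$. Furthermore,
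\begin{equation}\label{eq:gap}
   x_k-x_l\ge\kappa_N+e^{-t}(K\kappa_N-2)\ge\kappa_N\qquad\text{for } k\in P,\ l\in Q .
\end{equation}
With $i=i(e^t)$ and $j=j(e^t)$, it follows that
\[
   \osc(\xi)\ge\xi_i-\xi_j=a+(a-1)(x_j-x_i)\ge\Gamma\ge1/\gamma .
\]
For $t<0$ we also have $\osc(\xi)=(1+K)\kappa_N\ge1/\gamma$. Lemma \ref{lem:real} now provides the weights and a solution $x+z\one$. By \eqref{eq:gap}, its diameter is at least $1/2$.

(ii) Apply (i) with $N/2$ agents and $\gamma':=(N\gamma-2)/(N-2)\in(0,1)$. The weights obtained satisfy $\psi'_{kl}\ge2(1-\gamma')/N$. Replace each agent $k$ by two twins who both follow its trajectory. Each twin gives weight $\psi'_{kk}$ to the other twin, weight $0$ to itself, and weight $\psi'_{kl}/2$ to each twin of agent $l\ne k$. This yields a solution of \eqref{eq:prop} with $N$ agents and the same diameter. The off-diagonal weights are at least $(1-\gamma')/N=(1-\gamma)/(N-2)$, so \eqref{ass:H} holds.

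The last assertion follows from Theorem \ref{thm:prop} and (ii), because $\Lambda_{N/2}(\gamma')\to\frac{1+\gamma}{2\gamma}$ as $N\to\infty$.
\end{proof}

\begin{remark}
The ever faster switching serves to cover the case $\lambda\tau=\Lambda_N(\gamma)$. If $\lambda\tau>\Lambda_N(\gamma)$ in (i), take instead $x(t):=e^{\eps t}\bigl(\bar p+\eps S(t/\eps)\bigr)$ for $t\ge-\tau$. Then $\osc(y)=e^{\eps t}(1+O(\eps))$ and $\osc(\wxi)\ge e^{\eps t}(\Gamma-O(\eps))$, uniformly in $t$. Since $\gamma\Gamma>1$, Lemma \ref{lem:real} applies for small $\eps>0$. It gives $\eps$-periodic weights and a solution, with Lipschitz initial datum, whose diameter grows exponentially.
\end{remark}

\section{Asymptotic consensus with reaction delay -- proof of Theorem \ref{thm:react}}\label{sec:react}

We first verify \eqref{eq:Hval}. The function $\theta-3\sin\theta/(2+\cos\theta)$ vanishes at $0$ and has derivative $(1-\cos\theta)^2/(2+\cos\theta)^2$. This gives the classical inequality $\sin\theta/\theta\le(2+\cos\theta)/3$, and so $H(\lambda)\le\frac23+|\lambda-\frac13|$. Taking $\theta\to0$ and $\theta=\pi/2$ gives $H(\lambda)\ge\max\{1-\lambda,2/\pi\}$.

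The coordinates in \eqref{eq:react} decouple, so let $d=1$. The system reads $\dot x=-L(t)\wxi$, where $L$ is the symmetric matrix with $u\cdot Lu=\sum_{i<j}\psi_{ij}(u_i-u_j)^2$. We have $\sum_{i<j}(u_i+u_j)^2\ge(N-2)|u|^2$. Therefore \eqref{ass:S} implies
\begin{equation}\label{eq:ell}
   0\le u\cdot Lu\le2|u|^2-\sum_{i<j}\psi_{ij}(u_i+u_j)^2\le\ell|u|^2,\qquad \ell:=2-(N-2)\upsi .
\end{equation}

\begin{lemma}\label{lem:energy}
Under \eqref{ass:S} and \eqref{cond:react}, every solution of \eqref{eq:react} is bounded, and $D:=\wxi\cdot L\wxi$ and $E:=x\cdot Lx$ are integrable on $(0,\infty)$.
\end{lemma}

\begin{proof}
Let $v:=\dot x$ and $(\mathcal Kv)(t):=\int_{t-\tau}^tv(s)\,\d s-a\,v(t-\tau)$. For $t>0$ we have $\wxi=x-\mathcal Kv$ and $D=-v\cdot\wxi$. Together with \eqref{eq:ell}, this gives
\[
   \frac12\ddt|x|^2+D=v\cdot\mathcal Kv,\qquad |v|^2\le\ell D .
\]
The Fourier multiplier of $\mathcal K$ has real part $\sin(\omega\tau)/\omega-a\cos(\omega\tau)\le\tau H(\lambda)$. For $T>0$, let $v_0$ and $v_T$ be the restrictions of $v$ to $(-\tau,0)$ and $(0,T)$, extended by zero. The function $\mathcal Kv_0$ vanishes for $t>\tau$. With $C:=\int_0^\tau|v||\mathcal Kv_0|\,\d t$, Plancherel's theorem yields
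\[
   \int_0^Tv\cdot\mathcal Kv\,\d t\le C+\int_\R v_T\cdot\mathcal Kv_T\,\d t\le C+\tau H(\lambda)\int_0^T|v|^2\,\d t .
\]
Consequently,
\[
   \frac12|x(T)|^2+\bigl(1-\ell\tau H(\lambda)\bigr)\int_0^TD\,\d t\le\frac12|x(0)|^2+C .
\]
Thus $x$ is bounded and $D$ is integrable. It follows that $v$ and $\mathcal Kv$ are square integrable. Hence $E\le2D+2\ell|\mathcal Kv|^2$ is integrable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:react}]
(i) For $k\in[N]$, symmetry, the boundedness of $x$ and the Cauchy--Schwarz inequality give
\[
   \Bigl|\ddt\sum_ix_i^k\Bigr|=k\,\Bigl|\sum_{i<j}\psi_{ij}\bigl(x_i^{k-1}-x_j^{k-1}\bigr)\bigl(\wxi_i-\wxi_j\bigr)\Bigr|\le C_k\sqrt{ED},
\]
with $C_k$ independent of $t$. By Lemma \ref{lem:energy}, the first $N$ power sums of $x(t)$ converge. They determine a vector up to a permutation of its entries, so $x(t)$ has finitely many limit points. The limit set of a bounded continuous curve is connected, and therefore $x(t)$ converges.

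If agents $i$ and $j$ have different limits, the integrability of $E$ forces $\int_0^\infty\psi_{ij}\,\d t<\infty$. If all limits agree, they equal the conserved mean $X(0)$.

(ii) By assumption, there is $\omega>0$ such that
\[
   g:=\frac{(1+\im a\omega)e^{-\im\omega\tau}}{\im\omega}\qquad\text{has}\qquad \re g=a\cos(\omega\tau)-\frac{\sin(\omega\tau)}\omega<-\frac12 .
\]
Then $\mu:=1+1/g$ satisfies $|\mu|<1$. Take any $N\ge3$ with $\cos(\pi/N)>|\mu|$, and put
\[
   \zeta:=e^{2\pi\im/N},\qquad x_k(t):=\re\bigl(e^{\im\omega t}\zeta^k\bigr),\qquad A(t):=\im\omega g\,e^{\im\omega t}.
\]
We have $\wxi_k=\re(A\zeta^k)$ and $\dot x_k+\wxi_k=\re(\mu A\zeta^k)$.

Divide the regular polygon with vertices $\zeta^l$ into $N$ triangles that meet at $0$. Assign to $0$ the uniform probability vector on $\mathbb Z/N\mathbb Z$ and to $\zeta^l$ the unit mass at $l$, and interpolate affinely on each triangle. This represents each point of the polygon as $\sum_lm_l\zeta^l$, with a probability vector $m$ that depends continuously on the point. All entries of $m$ are positive in the interior.

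The point $\overline{\mu A(t)}/A(t)$ moves periodically and has modulus $|\mu|$, so it stays in a compact subset of the interior. Let $m(t)$ be its probability vector, and set $\psi_{kj}(t):=m_{k+j}(t)$, with indices taken modulo $N$. These weights are symmetric, row-stochastic, continuous, periodic and uniformly positive. Moreover,
\[
   \sum_j\psi_{kj}\wxi_j=\re\Bigl(A\zeta^{-k}\sum_lm_l\zeta^l\Bigr)=\re\bigl(\overline{\mu A}\,\zeta^{-k}\bigr)=\re\bigl(\mu A\zeta^k\bigr)=\dot x_k+\wxi_k .
\]
Thus $x$ solves \eqref{eq:react}. Since $\sum_kx_k=0$ and $\sum_kx_k^2=N/2$, we have $d_x\ge1/\sqrt2$ at all times.

Finally, if $N\ge3$, $\upsi>0$ and $\tau H(\lambda)\le1/2$, then \eqref{cond:react} holds and all pairs $i\neq j$ satisfy $\int_0^\infty\psi_{ij}\,\d t=\infty$. Together with (ii), this proves the last assertion.
\end{proof}

\end{document}
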